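\documentclass[11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TW}{\mathrm{TW}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Err}{Err}
\numberwithin{equation}{section}

\title[Tracy--Widom limits for alignments with gaps in one string]{Tracy--Widom limits for alignment scores with gaps in one string: the exponent $3/7$ for general letters and $3/5$ for fair binary letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two independent i.i.d.\ strings of lengths $n-k$ and $n$ are aligned by inserting $k=\lfloor n^\alpha\rfloor$ gaps into the shorter one. Duan, Matzinger and Popescu obtained a Tracy--Widom limit for the optimal score when $0<\alpha<1/9$, the scoring function is the product, one string consists of fair signs and the other is Gaussian. We prove such a limit for $0<\alpha<3/7$, for arbitrary letter distributions and every non-additive scoring function with an exponential moment, once an explicit sum of one-letter terms is subtracted.

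For two strings of fair signs and the product score we reach $0<\alpha<3/5$, with the centering $2\sqrt{nk}-k$. The term $-k$ shows that $3/7$ cannot be increased in the general result. Both limits follow from Wasserstein bounds comparing the score with the largest eigenvalue of a GUE matrix.
\end{abstract}

\maketitle

\section{Introduction}

One way to decide whether a string descends from a longer one, through mutations and deletions, is to align the two as well as possible and look at the score. Judging that score requires its distribution for unrelated strings.

Let $(X_i)$ and $(Y_j)$ be two independent i.i.d.\ sequences of letters, and let $S(x,y)$ be a real scoring function. The optimal alignment score of $X_1\ldots X_{n-k}$ and $Y_1\ldots Y_n$, with $k$ gaps all placed in the first string, is
\[
L_n^k(S)=\max_{1\le j_1<\dots<j_{n-k}\le n}\ \sum_{i=1}^{n-k}S(X_i,Y_{j_i}).
\]
A constant gap penalty would only shift this quantity, so we omit it.

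{\footnotesize For instance, give $+1$ to equal letters and $-1$ to different ones. For $X=bba$ and $Y=ababb$ the alignment
\[
\begin{array}{c||c|c|c|c|c}
X& &b& &b&a\\\hline
Y&a&b&a&b&b
\end{array}
\]
scores $1$. It is optimal because $X$ is not a subsequence of $Y$. If $a,b$ are coded as $\pm1$, this scoring function is the product $S(x,y)=xy$.\par}

\smallskip
Write $\TW$ for a variable with the GUE Tracy--Widom law. The main theorem of Duan, Matzinger and Popescu \cite{DMP} concerns $S(x,y)=xy$, fair signs $X_i$ and standard normal $Y_j$. It says that
\begin{equation}\label{e:old}
\frac{L_n^k(S)-2\sqrt{nk}}{n^{1/2}k^{-1/6}}\Rightarrow\TW
\end{equation}
for $k=\lfloor n^\alpha\rfloor$ and $0<\alpha<1/9$. (We quote the centering used in their proof; the one in their statement is misprinted.) They conjecture the same for binary $Y_j$ and small $\alpha$. We prove the following.

\smallskip
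\emph{General letters} (Theorem \ref{t:general}). Suppose that $S(X_1,Y_1)$ has an exponential moment and is not of the form $f_1(X_1)+f_2(Y_1)$. After an explicit sum of one-letter terms is subtracted from the score and the variance is normalized, \eqref{e:old} holds for all $0<\alpha<3/7$. In the model of \cite{DMP} and in its binary version no adjustment is needed. So $1/9$ becomes $3/7$, and the conjecture holds.

\smallskip
\emph{Fair binary letters} (Theorem \ref{t:binary}). If both strings consist of fair signs and $S(x,y)=xy$, then
\[
\frac{L_n^k(S)-2\sqrt{nk}+k}{n^{1/2}k^{-1/6}}\Rightarrow\TW\qquad\text{for all }0<\alpha<3/5 .
\]
In particular, \eqref{e:old} fails in this model at $\alpha=3/7$.

\smallskip
The score is a last passage time through $k+1$ random walks. These walks make about $nk$ steps in total, but they are built from only $2n$ letters. The argument of \cite{DMP} couples them with independent Brownian motions. We instead run the alignment up to time $b$, complete it by Brownian last passage percolation, and estimate the effect of increasing $b$ by one. The Brownian part smooths the dependence on the current scores, typically at the scale $\rho\approx\sqrt{n/k}$. Since one letter changes these scores by a bounded amount, the correlations between the walks then cost only about $\rho^{-2}$ per step, or $k$ in total. For fair signs this leading error cancels once $k$ is added to the score.

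\subsection{History of the problem}
The study of alignments of random strings goes back to Chv\'atal and Sankoff \cite{CS}. The dependence between the weights $S(X_i,Y_j)$ is a basic obstacle, and exact results mostly concern models in which it has been removed. One example is the Bernoulli matching model \cite{MN}. Another is the version of our binary problem with independent weights, solved by Sepp\"al\"ainen \cite{Sep} and Johansson \cite{Joh}; the term $-k$ is also visible in its limit shape. Jeong and Pernice \cite{JP} keep the dependence and study the number of exact embeddings of one random string in another. We know of no extension of \eqref{e:old} beyond the setting of \cite{DMP}.

For last passage percolation with independent weights in an $n\times n^\alpha$ rectangle, the Brownian approximation is due to Glynn and Whitt \cite{GW}. The Brownian passage time was identified with a GUE eigenvalue by Baryshnikov \cite{Bar} and by Gravner, Tracy and Widom \cite{GTW}. Tracy--Widom limits were then obtained by Baik and Suidan \cite{BS} and by Bodineau and Martin \cite{BM}, who reach $\alpha<3/7$ when all moments are finite; see \cite{MZ} for convergence to the directed landscape. These proofs approximate each row separately, which uses the independence of the rows.

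Our telescoping scheme is a form of Lindeberg's method, which Suidan \cite{Sui} applied to thin rectangles. Derivative bounds that are summable over the coordinates and stable under small shifts play a similar role in the high-dimensional central limit theorem \cite{CCK}. We obtain ours by resampling eigenvalues of GUE corners, in the spirit of Corwin and Hammond \cite{CH}. We also use a determinantal formula of Warren \cite{War}.

Section \ref{s:2} removes the additive part of the scoring function. Section \ref{s:3} describes the score by a recursion and states the estimates we need on the Brownian model. The two theorems are proved in Sections \ref{s:4} and \ref{s:5}, and the estimates in Section \ref{s:6}.

\section{Removing the additive part of the scoring function}\label{s:2}

Throughout, $n$ is large, $1\le k<n$, and
\[
N=k+1,\qquad \ell=\lceil(\log n)^2\rceil .
\]
A quantity is \emph{negligible} if it is $O(n^{-\kappa})$ for every $\kappa$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\lesssim B$ if $A$ is at most $\ell^CB$ plus a negligible quantity. Constants may depend on the original scoring function and letter distributions, and all estimates are uniform in the other parameters. In particular we may intersect polynomially many events that hold w.o.p. The Wasserstein distance is
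\[
d_W(Z,Z')=\sup\{|\E\phi(Z)-\E\phi(Z')|:\ \phi\text{ is $1$-Lipschitz}\}.
\]

The letters take values in arbitrary measurable spaces, $S$ is measurable, and we assume
\begin{equation}\label{e:mom}
\E e^{c|S(X_1,Y_1)|}<\infty\quad\text{for some }c>0 .
\end{equation}
The splitting of binary scoring functions in \cite{DMP} has a general counterpart, Hoeffding's decomposition. Put $\mu=\E S(X_1,Y_1)$, $f_1(x)=\E S(x,Y_1)-\mu$, $f_2(y)=\E S(X_1,y)-\mu$, and
\begin{gather*}
S^\circ(x,y)=S(x,y)-\mu-f_1(x)-f_2(y),\qquad \sigma^2=\E S^\circ(X_1,Y_1)^2,\\
\Sigma_n^k=(n-k)\mu+\sum_{i=1}^{n-k}f_1(X_i)+\sum_{j=1}^nf_2(Y_j).
\end{gather*}
The variable $\Sigma_n^k$ does not involve the alignment. We have $\sigma=0$ exactly when $S$ is almost surely additive.

\begin{lemma}\label{l:reduce}
Assume \eqref{e:mom} and $\sigma>0$. There is a scoring function $\bar S$, depending on $n$, such that
\begin{equation}\label{e:norm}
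|\bar S|\le K\le\ell^2,\qquad \E\bar S(x,Y_1)=\E\bar S(X_1,y)=0\ \text{ for all }x,y,\qquad \E\bar S(X_1,Y_1)^2=1
\end{equation}
for some number $K$, and $\E|L_n^k(S)-\Sigma_n^k-\sigma L_n^k(\bar S)|\lesssim k$.
\end{lemma}

\begin{proof}
An alignment uses all letters of the first string and all but $k$ of the second. Hence
\[
|L_n^k(S)-\Sigma_n^k-L_n^k(S^\circ)|\le k\max_{j\le n}|f_2(Y_j)|,
\]
and the right side has mean $O(k\log n)$. Let $\tilde S=(S1_{|S|\le\ell})^\circ$ and $\bar S=\tilde S/\|\tilde S\|_2$. The map $S\mapsto S^\circ$ is an orthogonal projection in $L^2$, so $\|S^\circ-\tilde S\|_2$ is negligible, and so is $\|S^\circ-\sigma\bar S\|_2$. Since $|\tilde S|\le4\ell$, \eqref{e:norm} holds. Finally, $|L_n^k(S^\circ)-\sigma L_n^k(\bar S)|\le\sum_{i,j\le n}|S^\circ-\sigma\bar S|(X_i,Y_j)$.
\end{proof}

Until Theorem \ref{t:general} we assume that $S$ itself satisfies \eqref{e:norm}.

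\section{Gaps in one string: a recursion and its Brownian counterpart}\label{s:3}

\subsection{The recursion}
Extend $(X_i)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. For a \emph{line} $m\in\{1,\dots,N\}$ and an integer time $b\ge0$, put $w_m(b)=S(X_{b+m-k},Y_{b+1})$. Define
\begin{equation}\label{e:rec}
H_m(0)=0,\qquad H_m(b+1)=\max\{H_m(b)+w_m(b),\ H_{m+1}(b)+K\},
\end{equation}
with $H_{N+1}=-\infty$. Thus $H_m(b)$ is the largest gain of a path that is on line $m$ at time $b$. At each step a path either stays on its line $j$ and gains $w_j$, or jumps to line $j-1$ and gains $K$.

For $0\le i\le\min(b,k)$ we have $H_{N-i}(b)=L_b^i(S)+Ki$. Indeed, both sides equal $Kb$ when $i=b$, and they obey the same recursion when $i<b$. In particular,
\begin{equation}\label{e:HL}
H_1(n)=L_n^k(S)+Kk .
\end{equation}
Define the spacings and the \emph{pushes} by
\[
g_m(b)=H_m(b)-H_{m+1}(b),\qquad p_m(b)=H_m(b+1)-H_m(b)-w_m(b).
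\]
We will use three properties.
\begin{itemize}
\item[(H1)] $H(b)$ lies in $\cC=\{h\in\R^N:h_1\ge\dots\ge h_N\}$, and $|H_m(b+1)-H_m(b)|\le K$. Also $0\le p_m(b)\le2K$, and $p_m(b)>0$ implies $g_m(b)<2K$.
\item[(H2)] $H_m(b)$ depends only on $Y_1,\dots,Y_b$ and on the $X_a$ with $a<b+m-k$.
\item[(H3)] Changing one letter changes each $H_m(b)$ by at most $2K$.
\end{itemize}
The first two follow from \eqref{e:rec} by induction. The third holds because a path uses each letter at most once.

\subsection{The Brownian value function}
Take an infinite GUE matrix, independent of the strings, whose entries have mean square modulus one. The eigenvalues $\lambda_1^m\ge\dots\ge\lambda_m^m$ of its $m\times m$ corner are the \emph{particles} of \emph{row} $m$. Put $\Lambda_m=\lambda_1^m$. We use the following known facts.
\begin{itemize}
\item[(G1)] The first $R$ rows have joint density proportional to $\prod_{i<j}(\lambda_i^R-\lambda_j^R)\prod_ie^{-(\lambda_i^R)^2/2}$ on the set of interlacing patterns, $\lambda_{i+1}^{m+1}\le\lambda_i^m\le\lambda_i^{m+1}$ \cite{Bar}.
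\item[(G2)] $m^{1/6}(\Lambda_m-2\sqrt m)\Rightarrow\TW$ \cite{TW}. Moreover $\P(|\Lambda_m-2\sqrt m|>sm^{-1/6})\le Ce^{-s/C}$ for all $m\ge1$ and $s\ge0$. This follows from \cite[Theorem 1]{LR} for $s\le2m^{2/3}$, and from Gaussian concentration for larger $s$.
\item[(G3)] Let $\Phi_t^{(0)}$ be the $\mathcal N(0,t)$ density, $\Phi_t^{(j)}$ its $j$-fold integral from $-\infty$, and $\Phi_t^{(-j)}$ its $j$th derivative. Then $\sqrt t(\Lambda_1,\dots,\Lambda_N)$ has density $\det[\Phi_t^{(i-j)}(y_j)]_{i,j\le N}$ on $y_1\le\dots\le y_N$ \cite[(31) and Proposition 8]{War}.
\end{itemize}

For $x_1\le\dots\le x_N$, integrate the density in (G3) successively over $y_N\in[y_{N-1},x_N]$, over $y_{N-1}\in[y_{N-2},x_{N-1}]$, and so on. Each finite lower limit produces two equal columns. Therefore
\begin{equation}\label{e:det}
U_t(x):=\P(\sqrt t\Lambda_m\le x_m\text{ for all }m\le N)=\det[\Phi_t^{(i-j+1)}(x_j)]_{i,j\le N}.
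\end{equation}

Fix a $1$-Lipschitz function $\phi$ that is constant on $(-\infty,-n^3]$ and on $[n^3,\infty)$. By (H1) and (G2), restricting to such functions changes $d_W(H_1(n),\sqrt n\Lambda_N)$ by a negligible amount. For $h\in\cC$ and $t>0$ set
\begin{equation}\label{e:u}
M(t,h)=\max_{m\le N}(h_m+\sqrt t\Lambda_m),\qquad
u_t(h)=\E\phi(M(t,h))=\phi(n^3)-\int\phi'(s)U_t(s\mathbf 1-h)\,ds .
\end{equation}
Then $u_n(0)=\E\phi(\sqrt n\Lambda_N)$. By \eqref{e:det}, $u$ is smooth up to the boundary of $\cC$, and
\begin{equation}\label{e:pde}
\partial_tu=\tfrac12\sum_m\partial_{mm}u,\qquad \partial_mu_t(h)=0\ \text{ if }h_m=h_{m+1}.
\end{equation}
Indeed, every entry of the determinant solves the heat equation, and differentiating column $m$ at $x_m=x_{m+1}$ gives column $m+1$.

The derivatives of $u$ are controlled by the set of near-maximizers
\[
A_r(t,h)=\{m\le N:\ h_m+\sqrt t\Lambda_m\ge M(t,h)-r\}.
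\]

\begin{proposition}\label{p:gue}
Let $\ell^3\le Q\le n$, $1\le t\le n$ and $\ell^{-3}\le r\sqrt{Q/t}\le\ell^{-3/2}$. Let $h\in\cC$ with $\|h\|_\infty\le n^2$, and put $A=A_r(t,h)\cap[1,Q]$.
\begin{itemize}
\item[(a)] W.o.p., $\Lambda_{m+\ell}-\Lambda_m\ge1/(20\sqrt Q)$ for all $m\le Q$.
\item[(b)] W.o.p., $|A|\le\ell^4$.
\item[(c)] For $d\ge1$, $\ \P(\diam A\ge d)\lesssim d^{-1/2}+Q^{-1/3}$.
\item[(d)] For $1\le q\le4$ and indices $m_1,\dots,m_q\le\min(Q,N)$, not necessarily distinct,
\[
|\partial_{m_1\dots m_q}u_t(h)|\lesssim r^{1-q}\,\P(m_1,\dots,m_q\in A).
\]
\end{itemize}
\end{proposition}

The proof is in Section \ref{s:6}. No regularity of the profile $h$ is assumed, so we may apply the proposition to $H(b)$. Part (c) is needed only for the exponent $3/5$.

\section{A growing number of gaps and general letters}\label{s:4}

We follow $\E u_{n-b}(H(b))$ as $b$ increases, grouping the times dyadically.

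\subsection{Stages}
A \emph{stage} is a pair of integers $(T,Q)$ with $Q\ge\ell^3$ and $\ell^{24}Q\le T<n$ such that, w.o.p.,
\begin{equation}\label{e:loc}
H_1(b)-H_m(b)\ge5\sqrt{Tm}\qquad\text{whenever }Q<m\le N,\ b\ge0,\ T\le n-b\le2T .
\end{equation}
This condition is empty if $Q\ge N$, which is the only case needed for Theorem \ref{t:general}. The \emph{steps} of the stage are the $b\ge0$ with $T<n-b\le2T$. Its scale and its error are
\[
\rho=\ell^{-2}\sqrt{T/Q}\ge\ell^{10},\qquad
\Err(T)=\sum_{\text{steps }b}\big|\E u_{n-b-1}(H(b+1))-\E u_{n-b}(H(b))\big| .
\]
Let $\cE$ be the event on which the following hold.
\begin{itemize}
\item The inequalities \eqref{e:loc} and those of Proposition \ref{p:gue}(a).
\item $|\Lambda_m-2\sqrt m|\le\ell$ for all $m\le n$.
\item $|A_{5\rho}(n-b,H(b))\cap[1,Q]|\le\ell^4$ for all steps $b$.
\item $|\sum_{b\le s<b'}w_m(s)|\le\ell^3\sqrt{b'-b}$ for all $m$ and all $0\le b<b'\le n$.
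\end{itemize}
This event holds w.o.p. For the third item, condition on the strings and use Proposition \ref{p:gue}(b). For the fourth, use Hoeffding's inequality, since the weights along one line are i.i.d.

On $\cE$ we have $|\Lambda_m|\le3\sqrt Q$ for $m\le Q$. We also have $\sqrt t(\Lambda_m-\Lambda_1)\le3\sqrt{Tm}$ for $Q<m\le N$ and $t\le2T$. So \eqref{e:loc} gives, for the times $b$ appearing there,
\begin{equation}\label{e:inQ}
A_{5\rho}(t,y)\subset[1,Q]\qquad\text{if }t\le2T\text{ and }\|y-H(b)\|_\infty\le4K .
\end{equation}

For a step $b$, put $\cA(b)=A_{2\rho}(n-b,H(b))$. Let $\cD_{m_1\dots m_q}(b)$ be the supremum of $|\partial_{m_1\dots m_q}u_t(y)|$ over $t\in[n-b-1,n-b]$ and $y\in\cC$ with $\|y-H(b)\|_\infty\le4K$. We claim that, for $q\le4$ and any functions $0\le c_{m_1\dots m_q}\le n$ of the strings,
\begin{equation}\label{e:env}
\E\sum_{m_1,\dots,m_q}c_{m_1\dots m_q}\cD_{m_1\dots m_q}(b)\lesssim\rho^{1-q}\,\E\sum_{m_1,\dots,m_q\in\cA(b)}c_{m_1\dots m_q}.
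\end{equation}
Passing from $(n-b,H(b))$ to such a pair $(t,y)$ changes the values $h_m+\sqrt t\Lambda_m$, $m\le Q$, by at most $\rho/2$. By \eqref{e:inQ}, $A_\rho(t,y)\subset\cA(b)\subset[1,Q]$ on $\cE$. If all $m_i\le Q$, Proposition \ref{p:gue}(d) now gives
\[
\cD_{m_1\dots m_q}(b)\lesssim\rho^{1-q}\,\P(m_1,\dots,m_q\in\cA(b)\mid X,Y)+\P(\cE^c\mid X,Y).
\]
If some $m_i>Q$, apply (d) with $N$ in place of $Q$ and $r=\ell^{-2}\sqrt{T/N}\le\rho$. This gives $\cD_{m_1\dots m_q}(b)\lesssim n^C\P(\cE^c\mid X,Y)$, and \eqref{e:env} follows. Since $|\cA(b)|\le\ell^4$ on $\cE$, each summation index on the right of \eqref{e:env} costs at most a power of $\ell$.

\subsection{Counting pushes}
Let $\tau=\lfloor\rho^2\ell^{-10}\rfloor$. Divide the steps of the stage into at most $2T/\tau$ \emph{blocks}, each of at most $\tau$ consecutive times.

\begin{lemma}\label{l:block}
On $\cE$, the following hold for every block $B$, where $b_0=\min B$.
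\begin{itemize}
\item[(i)] If $b\in B$ and $m\in\cA(b)$, then $[m,m+\ell)$ meets $A_{5\rho}(n-b_0,H(b_0))$. In particular $|\bigcup_{b\in B}\cA(b)|\le\ell^5$.
\item[(ii)] If $b\le b'$ lie in $B$ and $m\in\cA(b)\cap\cA(b')$, then $\sum_{s=b}^{b'}p_m(s)\le5\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $V_m(b)=H_m(b)+\sqrt{n-b_0}\,\Lambda_m$ and $V(b)=\max_mV_m(b)$. For $b\in B$ and $m\le Q$, replacing $n-b$ by $n-b_0$ changes $\sqrt{n-b}\,\Lambda_m$ by at most $3\tau\sqrt{Q/T}\le\rho/2$. So by \eqref{e:inQ}, $m\in\cA(b)$ implies $V_m(b)\ge V(b)-3\rho$.

Let $\theta=2\ell^3\sqrt\tau$, so that $(\ell+1)\theta\le\rho$. Within the block, a path with $j$ jumps gains at most $(j+1)\theta$, and a path without jumps loses at most $\theta$. The latter shows that
\begin{equation}\label{e:mono}
V(b')\ge V(b)-\theta\qquad\text{for }b\le b'\text{ in }B.
\end{equation}
Suppose that $V_m(b')\ge V(b')-3\rho$, which forces $m\le Q$. Follow an optimal path backwards from $(b',m)$ to time $b$. If it were on line $m+\ell$ at some time $s\ge b$, Proposition \ref{p:gue}(a) would give
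\[
V(s)\ge V_{m+\ell}(s)\ge V_m(b')-\rho+\frac{\sqrt T}{20\sqrt Q}\ge V(b')-4\rho+\frac{\ell^2\rho}{20},
\]
contradicting \eqref{e:mono}. So at time $b$ the path is on a line $m'\in[m,m+\ell)$. Since $\Lambda_{m'}\ge\Lambda_m$,
\[
V_{m'}(b)\ge V_m(b')-\rho\ge V(b)-5\rho .
\]
Taking $b=b_0$ proves (i). Taking $m$ to be the maximizer at time $b'$ gives $V(b')\le V(b)+\rho$. In the situation of (ii) it follows that $H_m(b')-H_m(b)\le4\rho$, so the pushes add up to at most $4\rho+\theta+2K\le5\rho$.
\end{proof}

For each line, apply (ii) between the first and the last time of the block at which it belongs to $\cA(b)$. Summing over the blocks gives
\begin{equation}\label{e:push}
\sum_{\text{steps }b}\E\sum_{m\in\cA(b)}p_m(b)\lesssim T/\rho .
\end{equation}

\subsection{The error of a stage}
Fix a step $b$. Write $h=H(b)$, $w=w(b)$, $p=p(b)$, $z=w+p$ and $\xi_m=X_{b+m-k}$. Derivatives of $u$ are taken at time $n-b-1$, and at the point $h$ unless another point is shown. Taylor's formula in the convex set $\cC$ and the heat equation give
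\begin{equation}\label{e:taylor}
\begin{split}
u_{n-b-1}(h+z)-u_{n-b}(h)={}&\sum_mz_m\partial_mu+\frac12\sum_{m,m'}(z_mz_{m'}-1_{m=m'})\partial_{mm'}u\\
&+\frac16\sum_{m,m',j}z_mz_{m'}z_j\partial_{mm'j}u+\mathcal R .
\end{split}
\end{equation}
As $\partial_t^2u=\frac14\sum_{m,j}\partial_{mmjj}u$, the remainder involves only fourth derivatives in space. By \eqref{e:env}, $\E|\mathcal R|\lesssim\rho^{-3}$.

\begin{lemma}\label{l:stage}
Every stage satisfies $\Err(T)\lesssim Q$.
\end{lemma}

\begin{proof}
The cubic term in \eqref{e:taylor} has expected absolute value $\lesssim\rho^{-2}$.

If $p_m>0$, we can lower $h_m$ to $h_{m+1}$ by moving it less than $2K$, and we stay in $\cC$. The boundary condition in \eqref{e:pde} then gives $|\partial_mu|\le2K\cD_{mm}(b)$. Also $|z_mz_{m'}-w_mw_{m'}|\le K(p_m+p_{m'})$. So replacing $z$ by $w$ in the first two terms changes their expectation by $\lesssim\rho^{-1}\E\sum_{m\in\cA(b)}p_m(b)$.

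The sum $\sum_mw_m\partial_mu$ has mean zero, by \eqref{e:norm} and because $h$ does not depend on $Y_{b+1}$.

For the quadratic term, put $\Gamma_{mm'}=\E[w_mw_{m'}\mid X]-1_{m=m'}$. This is a function of $\xi_m$ and $\xi_{m'}$. By \eqref{e:norm} its average over $\xi_m$ is zero, both for $m=m'$ and for $m\ne m'$. Let $\tilde h$ be the value of $H(b)$ when $\xi_m$ is replaced by a fixed letter. Then $\E[\Gamma_{mm'}\partial_{mm'}u(\tilde h)]=0$, and (H3) gives
\[
|\E[\Gamma_{mm'}\partial_{mm'}u(h)]|\le2K(K^2+1)\,\E\sum_j\cD_{mm'j}(b).
\]
The sum over $m,m'$ is $\lesssim\rho^{-2}$ by \eqref{e:env}. Adding the steps and using \eqref{e:push}, we get $\Err(T)\lesssim T\rho^{-2}=\ell^4Q$.
\end{proof}

Now suppose that $(T,Q(T))$ is a stage for each $T<n$ of the form $2^jT_0$, $j\ge0$. Then
\begin{equation}\label{e:total}
|\E\phi(H_1(n))-\E\phi(\sqrt n\Lambda_N)|\lesssim T_0+\sum_T\Err(T).
\end{equation}
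If $T_0\ge n$, this holds because both variables have mean absolute value $\lesssim n$. Otherwise the errors telescope from $u_n(0)$ to $\E\phi(M(T_0,H(n-T_0)))$. By \eqref{e:inQ} and (H1), w.o.p.,
\[
|M(T_0,H(n-T_0))-H_1(n)|\le3\sqrt{T_0Q(T_0)}+KT_0\lesssim T_0 .
\]
The exceptional event contributes a negligible amount, by (G2) and Cauchy--Schwarz. This proves \eqref{e:total}.

We return to a general scoring function and state the first main result.

\begin{theorem}\label{t:general}
Let $(X_i)$ and $(Y_j)$ be independent i.i.d.\ sequences, and let $S$ satisfy \eqref{e:mom} and $\sigma>0$. There is a constant $C$ such that, for all $n\ge3$ and $1\le k<n$,
\[
d_W\big(L_n^k(S)-\Sigma_n^k,\ \sigma\sqrt n\,\Lambda_{k+1}\big)\le Ck(\log n)^C .
\]
Consequently, if $k\to\infty$ and $k\le n^{3/7}(\log n)^{-C}$, then
\[
\frac{L_n^k(S)-\Sigma_n^k-2\sigma\sqrt{nk}}{\sigma\,n^{1/2}k^{-1/6}}\Rightarrow\TW .
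\]
\end{theorem}

\begin{proof}
Bounded $n$ are absorbed in $C$. By Lemma \ref{l:reduce} it suffices to prove the bound under \eqref{e:norm}. Take $Q(T)=Q=\max(N,\ell^3)$ and $T_0=\ell^{24}Q$. There are $O(\log n)$ stages, so \eqref{e:total} and Lemma \ref{l:stage} give $d_W(H_1(n),\sqrt n\Lambda_N)\lesssim k$. The bound follows from \eqref{e:HL}.

In the stated range of $k$, this bound is $o(n^{1/2}k^{-1/6})$, and so is $\sqrt{nN}-\sqrt{nk}$. The limit therefore follows from (G2).
\end{proof}

In the model of \cite{DMP}, $\Sigma_n^k=0$ and $\sigma=1$. Hence \eqref{e:old} holds there for every $0<\alpha<3/7$.

\section{Fair binary letters and more than $n^{3/7}$ gaps}\label{s:5}

In this section both strings consist of fair signs, $S(x,y)=xy$ and $K=1$. Every $H_m(b)$ has the parity of $b$, so the recursion becomes
\begin{equation}\label{e:bin}
H_m(b+1)-H_m(b)=\begin{cases}1&\text{if }g_m(b)=0,\\ X_{b+m-k}Y_{b+1}&\text{if }g_m(b)>0.\end{cases}
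\end{equation}
Pushes now occur exactly on the boundary of $\cC$, where \eqref{e:pde} holds. We will show that errors of order $\rho^{-2}$ arise only shortly after a spacing has been small.

Call a time $s\ge0$ a \emph{contact} of line $m$ if $g_m(s)\le8$. Let $\chi_m(b,d)$ be the indicator that line $m$ has a contact in $[b-d,b]$.

\begin{lemma}\label{l:step}
For every step $b$ of a stage,
\[
\big|\E u_{n-b-1}(H(b+1))-\E u_{n-b}(H(b))\big|\lesssim\rho^{-3}+\rho^{-2}\,\E\sum_{j\in\cA(b)}\chi_j\big(b,\diam\cA(b)\big).
\]
\end{lemma}

\begin{proof}
We use \eqref{e:taylor}. Let $Z=\{m:g_m(b)=0\}$. Since $\chi_m(b,d)=1$ for $m\in Z$ and all $d\ge0$, an error of size
\begin{equation}\label{e:Z}
\rho^{-2}\,\E|Z\cap\cA(b)|
\end{equation}
is acceptable.

The linear term has mean zero: $\partial_mu=0$ for $m\in Z$, and $z_m=\xi_mY_{b+1}$ for $m\notin Z$. In the cubic term, averaging over $Y_{b+1}$ removes the triples with no index in $Z$. By \eqref{e:env}, the other triples contribute $\lesssim$ \eqref{e:Z}.

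The diagonal part of the quadratic term vanishes, because $z_m^2=1$. Let $m<m'$. If $m'\in Z$, then $\partial_{mm'}u=0$, since $\partial_{m'}u$ vanishes on the face $h_{m'}=h_{m'+1}$ and $\partial_m$ is tangent to that face. If $m\in Z$ and $m'\notin Z$, then $z_mz_{m'}$ is odd in $Y_{b+1}$. So the mean of the quadratic term is
\begin{equation}\label{e:quad}
\sum_{m<m'}\E[\xi_m\xi_{m'}\partial_{mm'}u]-\sum_{m<m'}\E[1_{m\in Z}\,\xi_m\xi_{m'}\partial_{mm'}u].
\end{equation}
By (H2), the event $\{m\in Z\}$ does not depend on $\xi_{m'}$. Flipping $\xi_{m'}$ and using (H3), we bound a term of the second sum by $\E[1_{m\in Z}\sum_j\cD_{mm'j}(b)]$. Thus the second sum is also $\lesssim$ \eqref{e:Z}.

For the first sum, fix $m<m'$. Let $h^{10}$, $h^{01}$ and $h^{11}$ be the values of $H(b)$ after flipping $\xi_m$, $\xi_{m'}$ and both, respectively. They lie in $\cC$, within distance $4$ of $h$ in the maximum norm. Put $\Box=h-h^{10}-h^{01}+h^{11}$ and $F=\partial_{mm'}u$. Flips preserve the law of the strings, so a Taylor expansion at $h$ gives
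\begin{align*}
|\E[\xi_m\xi_{m'}F(h)]|&=\tfrac14\big|\E\big[\xi_m\xi_{m'}\big(F(h)-F(h^{10})-F(h^{01})+F(h^{11})\big)\big]\big|\\
&\le\E\sum_j|\Box_j|\,\cD_{mm'j}(b)+C\,\E\sum_{j,j'}\cD_{mm'jj'}(b).
\end{align*}
The last term sums over $m,m'$ to $\lesssim\rho^{-3}$.

If $j\le m'$, then $H_j(b)$ does not depend on $\xi_{m'}$, so $\Box_j=0$. Let $j>m'$ and suppose that $\chi_j(b,j-m')=0$. Put $s_0=\max(0,b-j+m')$. Two flips change a spacing by at most $8$, so $g_j>0$ throughout $[s_0,b]$ for all four versions of the strings. By \eqref{e:bin}, in all four versions,
\[
H_j(b)=H_j(s_0)+\sum_{s_0\le s<b}X_{s+j-k}Y_{s+1}.
\]
The first term does not depend on $\xi_{m'}$, by (H2), and the sum does not depend on $\xi_m$. Hence $\Box_j=0$ again.

We have shown that $|\Box_j|\le8\cdot1_{j>m'}\,\chi_j(b,j-m')$. Now apply \eqref{e:env}, and note that $j-m'\le\diam\cA(b)$ when $j,m'\in\cA(b)$.
\end{proof}

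A contact has a fair chance of being followed by many pushes. This lets us count contacts.

\begin{lemma}\label{l:contact}
W.o.p., for all lines $m$ and all integers $\ell\le d\le n$ and $0\le b\le b'<n$,
\[
\sum_{s=b}^{b'}\chi_m(s,d)\le5\ell\,(d+\sqrt d\,\Pi),\qquad\text{where }\Pi=\sum_{s=b}^{b'}p_m(s).
\]
\end{lemma}

\begin{proof}
Line $N$ has no contacts, so fix $m<N$, and also $d$ and $b$. W.o.p., among any $d$ consecutive indices $a\in[-3n,3n]$ at least $d/4$ satisfy $X_a\ne X_{a+1}$. Condition on such a string $X$.

Let $s_1$ be the first contact of line $m$ at or after $b$, and let $s_{i+1}$ be the first at or after $s_i+d$. These are stopping times for the filtration of $(Y_j)$. Call $i$ a success if $s_i>n$ or
\[
\sum_{s_i\le s<s_i+d}\big(w_{m+1}(s)-w_m(s)\big)\ge2\sqrt d .
\]
Given the past at time $s_i\le n$, the left side is twice a sum of at least $d/4$ independent fair signs. So the conditional probability of success is at least an absolute constant. Hence, w.o.p., there are never $\ell$ consecutive failures.

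The increments of $g_m$ are $w_m-w_{m+1}+p_m-p_{m+1}$, and $g_m\ge0$. A success with $s_i\le n$ therefore forces line $m$ to be pushed by at least $2\sqrt d-8\ge\sqrt d$ during $[s_i,s_i+d)$. So there are at most $1+\Pi/\sqrt d$ successes with $s_i\le b'$, and at most $\ell(2+\Pi/\sqrt d)$ indices $i$ with $s_i\le b'$. Every $s\in[b,b']$ with $\chi_m(s,d)=1$ lies in $[b,b+d)$ or in $[s_i,s_i+2d)$ for one of these indices.
\end{proof}

\begin{lemma}\label{l:stage2}
For fair binary letters, every stage satisfies $\Err(T)\lesssim Q^{3/2}T^{-1/2}+Q^{2/3}$.
\end{lemma}

\begin{proof}
For a block $B$ with first time $b_0$, put $d_B=\ell+\diam A_{5\rho}(n-b_0,H(b_0))$. By Lemma \ref{l:block}(i), on $\cE$ we have $\diam\cA(b)\le d_B$ for $b\in B$, and at most $\ell^5$ lines occur in these sets. We claim that, w.o.p.,
\[
\sum_{b\in B}\sum_{j\in\cA(b)}\chi_j(b,d_B)\lesssim\rho\min(\rho,\sqrt{d_B}).
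\]
If $d_B>\tau$, the trivial bound $\ell^5\tau$ suffices. If $d_B\le\tau$, apply Lemma \ref{l:contact} to each line $j$, between the first and the last $b\in B$ with $j\in\cA(b)$. There $\Pi\le5\rho$ by Lemma \ref{l:block}(ii), which proves the claim.

By \eqref{e:inQ} and Proposition \ref{p:gue}(c), applied conditionally on the strings,
\[
\E\min(\rho,\sqrt{d_B})\lesssim1+\int_1^\rho(v^{-1}+Q^{-1/3})\,dv\lesssim1+\rho Q^{-1/3}.
\]
There are $\lesssim T\rho^{-2}$ blocks. Lemma \ref{l:step} now gives $\Err(T)\lesssim T\rho^{-3}+T\rho^{-2}Q^{-1/3}$, which is the assertion.
\end{proof}

The choice $Q=N$ is wasteful for small $T$, because only the last few lines matter near the end of the strings. We use Theorem \ref{t:general} to justify a smaller $Q$.

\begin{theorem}\label{t:binary}
Let $(X_i)$ and $(Y_j)$ be independent sequences of i.i.d.\ fair signs, and let $S(x,y)=xy$. There is a constant $C$ such that, for all $n\ge3$ and $1\le k<n$,
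\[
d_W\big(L_n^k(S)+k,\ \sqrt n\,\Lambda_{k+1}\big)\le C\big(k^{3/2}n^{-1/2}+k^{2/3}\big)(\log n)^C .
\]
Consequently, if $k\to\infty$ and $k\le n^{3/5}(\log n)^{-2C}$, then
\[
\frac{L_n^k(S)-2\sqrt{nk}+k}{n^{1/2}k^{-1/6}}\Rightarrow\TW .
\]
\end{theorem}

\begin{proof}
If $k>n\ell^{-30}$, the bound follows from Theorem \ref{t:general}. Assume $k\le n\ell^{-30}$.

Let $n/2\le b\le n$, so that $H_m(b)=L_b^{N-m}(S)+N-m$. Theorem \ref{t:general} and (G2) give
\[
|\E H_m(b)-2\sqrt{b(N-m+1)}|\lesssim k+\sqrt n ;
\]
for $m=N$ this holds because $\E H_N(b)=0$. By (H3) and McDiarmid's inequality, $H_m(b)$ is w.o.p.\ within $\ell\sqrt n$ of its mean. So for some $C_0\ge0$, w.o.p.\ for all $m$ and all such $b$,
\[
H_1(b)-H_m(b)\ge(m-1)\sqrt{n/(2N)}-\ell^{C_0}(k+\sqrt n).
\]
Put
\[
Q_*=\big\lceil\ell^{C_0+3}(k+\sqrt n)\sqrt{k/n}\,\big\rceil,\qquad Q(T)=Q_*+\lceil100TN/n\rceil,\qquad T_0=4\ell^{24}Q_* .
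\]
For $m>Q(T)$, the lower bound above is at least $\frac m2\sqrt{n/N}\ge5\sqrt{Tm}$. This proves \eqref{e:loc} for $T\le n/4$. For $T>n/4$ that condition is empty, as $Q(T)\ge N$. Also $\ell^{24}Q(T)\le T$ for $T\ge T_0$. Thus $(T,Q(T))$ is a stage whenever $T_0\le T<n$.

We have $Q_*\lesssim k^{3/2}n^{-1/2}+k^{1/2}$ and $Q(T)\lesssim k$. Lemma \ref{l:stage2} gives
\[
\Err(T)\lesssim Q_*^{3/2}T^{-1/2}+T(k/n)^{3/2}+k^{2/3}\lesssim Q_*+k^{3/2}n^{-1/2}+k^{2/3}.
\]
The bound now follows from \eqref{e:total} and \eqref{e:HL}. Divided by $n^{1/2}k^{-1/6}$, its two terms become $k^{5/3}/n$ and $(k^{5/3}/n)^{1/2}$. The limit therefore follows from (G2).
\end{proof}

{\bf Remark.} In the binary model, if $k\sim cn^{3/7}$ with $c>0$, the left side of \eqref{e:old} converges in law to $\TW-c^{7/6}$. If $k=\lfloor n^\alpha\rfloor$ with $3/7<\alpha<3/5$, it tends to $-\infty$ in probability. So Theorem \ref{t:general} is optimal in its generality, up to logarithms, both in the bound and in the range of $k$.

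We go beyond $3/7$ only for fair binary letters, and we do not claim that $3/5$ is optimal. The case of $k$ proportional to $n$, raised in \cite{DMP}, is not settled here, nor is the case of gaps in both strings.

\section{Technical results}\label{s:6}

We prove Proposition \ref{p:gue}. In (a)--(c) we may take $t=1$, after dividing $h$ and $r$ by $\sqrt t$. By (G2), w.o.p.,
\begin{equation}\label{e:rig}
|\Lambda_m-2\sqrt m|\le\ell m^{-1/6}\qquad\text{for all }m\le4n .
\end{equation}

We repeatedly change variables in (G1). Suppose that a piecewise smooth injective map $\Psi$ sends an event $E$ to interlacing patterns. If its Jacobian times the ratio of the new density to the old is at least $\beta$, then $\P(\Psi E)\ge\beta\,\P(E)$.

Call such a map a \emph{lift} if it raises some of the $\Lambda_j$, keeps them in order, and fixes all other particles. Any such move preserves interlacing. If $R$ exceeds all the indices that are moved, it also preserves the density, so only the Jacobian matters.

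\subsection{Short intervals are not crowded}

\begin{lemma}\label{l:crowd}
Let $J$ be an interval with left endpoint $a$ and length at most $1/(10\sqrt Q)$. W.o.p.\ there is no $m\le Q$ such that $\Lambda_{m-1}<a$ and each of the rows $m,\dots,m+\ell-1$ has a particle in $J$. Here $\Lambda_0=-\infty$.
\end{lemma}

\begin{proof}
Fix $m$ and use (G1) with $R=m+\ell-1$. Let $E$ be the event that $m$ has the stated property and $\Lambda_R\le3\sqrt Q$; the last inequality holds w.o.p.\ by \eqref{e:rig}. Apply the increasing map $y\mapsto y+|J\cap(-\infty,y]|$ to every particle.

This preserves interlacing, does not decrease the Vandermonde product, and has Jacobian at least $2^\ell$ on $E$. Row $m-1$ lies below $a$, so by interlacing at most $\ell$ particles of row $R$ move. Each of them is at most $3\sqrt Q$ and moves up by at most $1/(10\sqrt Q)$. Its Gaussian weight is therefore multiplied by at least $e^{-1/2}$. Hence $\P(E)\le(2e^{-1/2})^{-\ell}$, which is negligible.
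\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gue}(a)]
Let $\gamma=1/(20\sqrt Q)$. Apply the lemma to all intervals $[j\gamma,(j+2)\gamma]\subset[-n,n]$ with $j\in\mathbb Z$. Suppose that \eqref{e:rig} holds and $\Lambda_{m+\ell}-\Lambda_m<\gamma$. Then one of these intervals contains $\Lambda_m,\dots,\Lambda_{m+\ell}$. The first index $m'$ with $\Lambda_{m'}$ in that interval has the excluded property.
\end{proof}

\subsection{The set of near-maximizers}
We call $h_m+\Lambda_m$ the \emph{value} of $m\le N$. Almost surely the values are distinct.

\begin{proof}[Proof of Proposition \ref{p:gue}(b)]
Let $G$ be the event in (a). For $m\le Q$ and $0<\delta\le\gamma/(2\ell)$, define $\Psi_m^\delta$ on $G$ by
\begin{equation}\label{e:lift}
\Lambda_j\mapsto\Lambda_j+\delta\Big(1-\frac{\Lambda_j-\Lambda_m}{\gamma}\Big)_+,\qquad m\le j<m+\ell .
\end{equation}
For given $\Lambda_m$, this formula is strictly increasing in $\Lambda_j$ and would fix $\Lambda_{m+\ell}$. It raises $\Lambda_m$ by exactly $\delta$. So $\Psi_m^\delta$ is a lift, with Jacobian at least $(1-\delta/\gamma)^\ell\ge1/2$.

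Let $I\subset[1,\min(Q,N)]$ consist of $\ell$ indices at mutual distance at least $\ell$. Apply all the maps $\Psi_m^{2r}$, $m\in I$, to the event $G\cap\{I\subset A\}$. This is allowed, since $2r\le\gamma/(2\ell)$ and the maps act on disjoint sets of coordinates. In the image, the values in $I$ exceed the old maximum, and at most $\ell^2$ values have changed. So $I$ is contained in the set of indices of the $\ell^2$ largest values. Almost every pattern thus lies in at most $\binom{\ell^2}{\ell}\le(e\ell)^\ell$ of the images, and
\[
\sum_I\P(G\cap\{I\subset A\})\le(2e\ell)^\ell .
\]
If $|A|>\ell^4$, some residue class modulo $\ell$ contains at least $\ell^3$ elements of $A$. Then $A$ contains at least $\binom{\ell^3}{\ell}\ge\ell^{2\ell}$ of the sets $I$. Hence $\P(G\cap\{|A|>\ell^4\})\le(2e/\ell)^\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gue}(c)]
We may assume $d\ge\ell^4$.

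\emph{Step 1: a counting principle.} Consider a family of pairs of intervals $I\subset I^+$, with $\diam I^+<d$, such that each index lies in at most $\ell$ of the $I^+$. Suppose that on an event $G$ of overwhelming probability, each pair has lifts $\Psi^\delta$, $0<\delta\le\delta_0$, with Jacobian at least $1/2$. Suppose also that $\Psi^\delta$ raises $\Lambda_j$ by exactly $\delta$ for $j\in I$ and fixes it for $j\notin I^+$. We claim that
\begin{equation}\label{e:count}
\P(\diam A\ge d\text{ and }A\text{ meets some }I)\lesssim r/\delta_0 .
\end{equation}
This is trivial if $\delta_0<3r$. Otherwise let $E_I$ be the event that $G$ holds and $A$ meets both $I$ and the complement of $I^+$. On $\Psi^{3rs}E_I$, the largest value in $I$ exceeds the largest value outside $I^+$ by an amount in $[3rs-r,3rs+r]$. So these images are disjoint for $s=1,\dots,\lfloor\delta_0/(3r)\rfloor$, and on each of them the maximizer lies in $I^+$. Therefore
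\[
\lfloor\delta_0/(3r)\rfloor\,\P(E_I)\le2\,\P(\text{the maximizer lies in }I^+).
\]
Summing over the family proves \eqref{e:count}.

\emph{Step 2: small indices.} For $m\le\ell^6$ take $I=\{m\}$ and $I^+=[m,m+\ell)$. Use the lifts \eqref{e:lift} built with $\ell^6$ in place of $Q$, so that $\delta_0=1/(40\ell^4)$. The bound \eqref{e:count} is then $\lesssim Q^{-1/2}$.

It remains to treat the indices in $[P,2P]$, for each $P=2^j\ell^6\le Q$ with $j\ge0$. Put $\nu=\lfloor\min(d,P^{2/3})/4\rfloor\ge\ell^3$.

\emph{Step 3: increments.} We show that, w.o.p.,
\begin{equation}\label{e:mod}
\Lambda_{a+\nu}-\Lambda_a=\frac{\nu}{\sqrt a}\big(1+O(\ell\nu^{-1/2})\big)\qquad\text{for }P/2\le a\le3P .
\end{equation}
Let $F=\lceil P^{2/3}\rceil$ and $c\in\{a,a+\nu-F\}$. By \eqref{e:rig},
\[
\Lambda_{c+F}-\Lambda_c=\frac F{\sqrt a}\big(1+O(\ell P^{-1/3})\big),
\]
and $P^{-1/3}\le\nu^{-1/2}$. Condition on all particles except $\Lambda_{c+1},\dots,\Lambda_{c+F-1}$. By (G1), these are the order statistics of $F-1$ uniform points in $[\Lambda_c,\Lambda_{c+F}]$, conditioned on the increasing event that $\Lambda_j\ge\lambda_2^{j+1}$ for all of them.

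The ordered simplex is closed under coordinatewise maxima and minima, so its uniform law satisfies the FKG inequality \cite{KR}. The conditioned vector therefore dominates the unconditioned one stochastically. For the unconditioned vector, binomial tail bounds show that w.o.p.\ the first $\nu$ spacings make up a fraction $(\nu/F)(1+O(\ell\nu^{-1/2}))$ of the interval, and so do the last $\nu$. The choice $c=a$ gives the lower bound in \eqref{e:mod}. The choice $c=a+\nu-F$ bounds $\Lambda_a$ from below, and gives the upper bound.

\emph{Step 4: wide lifts.} For $a\in(P+\nu\mathbb Z)\cap[P,2P]$, take $I=[a,a+\nu]$ and $I^+=[a-\nu,a+2\nu]$. Raise $\Lambda_a,\dots,\Lambda_{a+\nu}$ by $\delta$. Keep $\Lambda_j$ fixed for $j\le a-\nu$ and $j\ge a+2\nu$. On each of the two remaining stretches, apply the affine map determined by its endpoints. With $D_1=\Lambda_a-\Lambda_{a-\nu}$ and $D_2=\Lambda_{a+2\nu}-\Lambda_{a+\nu}$, the Jacobian is
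\[
(1+\delta/D_1)^{\nu-1}(1-\delta/D_2)^{\nu-1}.
\]
Let $\delta\le\delta_0=\ell^{-2}\sqrt{\nu/P}$. On the event \eqref{e:mod} we have $\delta/D_i=O(\ell^{-2}\nu^{-1/2})$ and $D_1/D_2=1+O(\ell\nu^{-1/2})$. So the map is a lift, and the logarithm of its Jacobian is $O(1/\ell)$. The bound \eqref{e:count} is
\[
r/\delta_0\lesssim\sqrt{P/(\nu Q)}\lesssim d^{-1/2}+Q^{-1/3}.
\]
There are $O(\log n)$ values of $P$, so (c) follows.
\end{proof}

\subsection{Derivatives of the value function}
After a suitable conditioning, the distribution function $U=U_1$ is locally a polynomial of low degree. We need two facts about polynomials on a product $\Delta$ of ordered simplices $\{a\le y_1\le\dots\le y_j\le a'\}$.

\begin{itemize}
\item[(P1)] Let finitely many variables $z_i$ each range over one of the intervals $[a,a']$. Integrate a polynomial in the $z_i$ over a region defined by order relations among the $z$'s and $y$'s belonging to the same interval. The result is a polynomial in $y\in\Delta$. Its degree is at most the original degree plus the number of $z$'s. To see this, split the region according to the total order of the variables in each interval.
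\item[(P2)] If $\Delta$ has dimension $v$, all its intervals have length at least $\varepsilon$, and $\pi$ is a polynomial, then
\[
\sup_\Delta|\partial_i\pi|\le4(v+1)(\deg\pi)^2\varepsilon^{-1}\sup_\Delta|\pi| .
\]
Indeed, Wilhelmsen's Markov inequality \cite{Wil} bounds the gradient on a convex body by $4(\deg\pi)^2\sup|\pi|$ divided by the minimal width. Here $\Delta$ contains a ball of diameter $\varepsilon/(v+1)$.
\end{itemize}

We begin with a crude bound, which will handle exceptional events.

\begin{lemma}\label{l:crude}
On $\Delta=\{-2n^4\le x_1\le\dots\le x_N\le2n^4\}$, all derivatives of $U$ of order at most $5$ are bounded by $n^C$.
\end{lemma}

\begin{proof}
Let $\omega=2n^4$, and write $U$ as an integral of the density (G1) with $R=N$. On $[-\omega,\omega]$, replace $e^{-y^2/2}$ by its Taylor polynomial of degree $2j$, and call the resulting integral $U^{[j]}$. For $j\ge j_0=10\omega^2$, the relative error in each factor is at most
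\[
e^{\omega^2/2}(\omega^2/2)^{j+1}/(j+1)!\le2^{-j}.
\]
Hence $|U^{[j]}-U|\le2N2^{-j}$. Fix the particles outside $[-\omega,\omega]$, apply (P1) to the others, and then integrate over the fixed ones. This shows that $U^{[j]}$ is a polynomial on $\Delta$ of degree at most $N^2+2jN$. Now apply (P2), up to five times, to each term of $U=U^{[j_0]}+\sum_{j\ge j_0}(U^{[j+1]}-U^{[j]})$.
\end{proof}

Fix $q\le4$ and $m_1,\dots,m_q\le\min(Q,N)$. Let $\mathcal T_\varepsilon(x)$ be the event that $\Lambda_m\le x_m+\varepsilon$ for all $m\le N$ and $\Lambda_{m_i}\ge x_{m_i}-\varepsilon$ for all $i\le q$.

\begin{lemma}\label{l:fine}
Let $\ell^{-3}\le r\sqrt Q\le\ell^{-3/2}$, $x_1\le\dots\le x_N$ and $\|x\|_\infty\le n^4$. Then
\[
|\partial_{m_1\dots m_q}U(x)|\lesssim r^{-q}\,\P(\mathcal T_{r/2}(x)).
\]
\end{lemma}

\begin{proof}
Let $\eta=n^{-\kappa}$ with $\kappa$ large and fixed, and put $x'_m=x_m+4\eta m$. Let $\nabla$ denote the mixed forward difference at $x'$, with step $\eta$, in the directions $m_1,\dots,m_q$. The points $y$ of the box that it spans are ordered. They differ from $x'$ only in the coordinates $m_i$, and by at most $4\eta$. By Lemma \ref{l:crude},
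\begin{equation}\label{e:fd}
|\partial_{m_1\dots m_q}U(x)|\le\eta^{-q}|\nabla U|+n^C\eta,
\end{equation}
with $C$ independent of $\kappa$.

\emph{Free particles.} Let $J=\bigcup_i(x'_{m_i}-r/32,\,x'_{m_i}+r/32)$. It has at most four components, with lengths in $[r/16,r/4]$. Use (G1) with $R=n+\ell$. For each component $J'$ that contains some $\Lambda_m$ with $m\le Q$, let $m'$ be the first such index. Let $m''$ be the first later row with no particle in $J'$. By Lemma \ref{l:crowd}, w.o.p.\ we have $m''<m'+\ell$ for all these components; call this event $G$.

On $G$, call \emph{free} the particles of rows $m',\dots,m''-1$ that lie in $J'$. Row $m'-1$ lies below $J'$, so by interlacing there are at most $4\ell^2$ free particles in all. None of them is in row $R$. Every $\Lambda_m\in J$ with $m\le Q$ is free, because $\Lambda_m$ increases with $m$.

\emph{Conditioning.} Let the $\sigma$-field $\mathcal F$ record which component of $J$, if any, contains each particle. This determines $G$ and the set of free particles. On $G$, let $\mathcal F$ also record the positions of all the other particles.

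Consider a free particle in $J'$ and a particle in an adjacent row. Either the second one is also free and in $J'$, or it lies outside $J'$, and then their order is determined by $\mathcal F$. So on $G$, given $\mathcal F$, the free particles are uniformly distributed in their components, subject only to the interlacing relations among free particles of the same component.

Let $I$ be the set of $m\le N$ such that $\Lambda_m$ is free and lies in the same component as $x'_m$. For $m\notin I$, the event $\{\Lambda_m\le y_m\}$ is determined by $\mathcal F$, and it is the same for all $y$ in the box. So on $G$, for these $y$,
\[
\P(\Lambda_m\le y_m\text{ for all }m\le N\mid\mathcal F)=1\{\Lambda_m\le x'_m\text{ for all }m\le N,\ m\notin I\}\ \pi\big((y_m)_{m\in I}\big),
\]
where $\pi$ is the conditional distribution function of $(\Lambda_m)_{m\in I}$.

By (P1), $\pi$ is a polynomial of degree at most $4\ell^2$ on the whole product of ordered simplices given by the components. This product has dimension at most $4\ell$, and $0\le\pi\le1$ on it. By (P2), the mixed difference of the conditional probability is at most $\eta^q\ell^Cr^{-q}$ in absolute value. It is zero unless the indicator equals one and all $m_i$ belong to $I$, and in that case $\mathcal T_{r/4}(x')$ holds. Therefore
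\[
\eta^{-q}|\nabla U|\le\ell^Cr^{-q}\,\P(\mathcal T_{r/4}(x'))+16\eta^{-4}\,\P(G^c).
\]
The last term is negligible, and $\mathcal T_{r/4}(x')\subset\mathcal T_{r/2}(x)$. Since $\kappa$ is arbitrary, the lemma follows from \eqref{e:fd}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gue}(d)]
We have $U_t(x)=U(x/\sqrt t)$. For $|s|\le n^3$, apply Lemma \ref{l:fine} at the point $(s\mathbf 1-h)/\sqrt t$, with $r/\sqrt t$ in place of $r$. The event on its right side implies that $|M(t,h)-s|\le r/2$ and that all $m_i$ lie in $A$. Differentiating \eqref{e:u} and using $|\phi'|\le1$, we obtain
\[
|\partial_{m_1\dots m_q}u_t(h)|\lesssim r^{-q}\int_\R\P\big(|M(t,h)-s|\le r/2,\ m_1,\dots,m_q\in A\big)\,ds=r^{1-q}\,\P(m_1,\dots,m_q\in A).\qedhere
\]
\end{proof}

\end{document}
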